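# Causal Identification without Local Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

Friend and Kissinger showed that the front-door criterion, and one generalization of it, identify causal influences in quantum circuits from projective measurements. Their proofs use local process tomography. We determine what remains when that property is dropped. We work in finite-dimensional dagger compact probabilistic theories, with local self-adjoint observations, and with circuits whose boxes and systems may be chosen independently.

For interventions that may record the incoming system, and also for surgical interventions in circuits without latent wires, there are just two identification criteria. With local tomography, no intervened wire may have both ends in one c-component. Without it, the c-components must be merged along the undirected cycles that the intervention leaves intact, even when every wire on them is observed. Each of Friend and Kissinger's two results is therefore equivalent to local tomography, and both fail in real quantum theory.

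For quantum theory with a nontrivial abelian superselection rule, we give a complete criterion that also covers surgical interventions with latent wires. It depends on flows valued in the group of charges. Identifiability is coNP-complete when this group has order 2, 3 or 4, and decidable in polynomial time when it has order at least 6. Order 5 gives the same criterion as the larger orders if and only if Tutte's 5-flow conjecture is true.

## 1 Introduction

Causal identification asks whether the outcome of an intervention can be predicted from observations, given the causal structure that produced them. For classical variables the question has a complete answer [18, 13]. It rests on Tian and Pearl's factorization of a model into *c-components*, the groups of mechanisms tied together by latent variables [20]. Ried et al. [16] studied inference from projective measurements on a pair of quantum systems. Friend and Kissinger [7], extending the diagrammatic approach of Jacobs, Kissinger and Zanasi [14], posed the problem for general circuits with holes. They proved two sufficient conditions by arguments that read the same in classical and quantum theory, and suggested that the ingredients of those arguments could guide causal inference for other kinds of processes. Later work [2] treats complete common causes.

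One of those ingredients is local process tomography: a process is determined by its behaviour on product states and product effects. This fails in real quantum theory [22, 5]. It also fails in ordinary quantum theory when operations must respect a symmetry, as they must in the absence of a phase reference [3, 4]. In such theories, local experiments cannot reconstruct a process. That fact does not settle the identification problem, because we will ask only for *predictions of other local experiments*. One might expect the locally invisible parameters to drop out.

They do not drop out. An undirected cycle of observed wires can carry a signal that no local experiment reads, and the cycle then acts as a latent confounder. We give a real circuit with two boxes and no latent wire in which observation cannot distinguish almost perfect control from no influence at all.

We then prove that the size of this obstruction is the same in every theory of the class defined in Section 2 that lacks local tomography. For a class of queries we call regular, which includes the interventional channels of [7], the exact criterion replaces c-components by *loop components* (Proposition 5). The front-door formula for surgical interventions survives in every theory, while the full statements in [7] hold only in locally tomographic ones (Proposition 6).

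Outside the regular class, the answer depends on more than the failure of local tomography. We solve the problem completely for abelian superselection rules (Proposition 7), and find that it contains the theory of nowhere-zero flows (Propositions 8 and 9). This also determines exactly which queries are identifiable in all the theories at once.

Several tools are borrowed. The positive results adapt the c-component recursion [20, 18, 13], and the locally tomographic half of Proposition 5 is the expected analogue of classical criteria [20, 19]. The counterexamples use the exchange of a direct cause with a common cause [16, 7], parity constructions like those for hedges [18], and locally invisible correlations like those of Wootters [22]. To our knowledge, identification has not previously been characterized in any theory without local tomography.

The results have consequences in two directions. For experiments without a reference frame, observing every wire does not exclude confounding. For foundations, they give local tomography a causal meaning: within our class of theories, it holds exactly when all causal influences in circuits without latent wires are identifiable.

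## 2 Preliminaries

We use the language of process theories [6]. Composition is written by juxtaposition. For $f:A\to A$, the number $\operatorname{Tr}f$ is obtained by joining output to input with a cup and a cap.

**Definition 1.** A *probabilistic process theory*, or simply *theory*, consists of a dagger compact category $\mathcal L$ and a dagger compact subcategory $\mathcal C$ with the same objects. The hom-sets of $\mathcal L$ are finite-dimensional real vector spaces, composition and $\otimes$ are bilinear, and $\dagger$ is linear. The category $\mathcal C$ contains non-zero discarding maps $d_A:A\to I$, with $d_{A\otimes B}=d_A\otimes d_B$ and $d_I=1$. We require:

- **(T1)** $\mathcal L(I,I)=\mathbb R$, $\mathcal C(I,I)=\mathbb R_+$, and $\operatorname{Tr}(f^\dagger f)>0$ for every non-zero $f$ in $\mathcal L$.
- **(T2)** $\mathcal C(A,B)$ is a convex cone in $\mathcal L(A,B)$ with $d_B^\dagger d_A$ in its interior.
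- **(T3)** Some system has two different causal states, where $f$ is *causal* if $df=d$.

The morphisms of $\mathcal C$ are the *processes*, and those of $\mathcal L$ are their linear combinations. We call linear combinations of states *vectors*, and those of effects *covectors*.

If $f:A\to B$ is a non-zero process, then $d_A^\dagger d_B-cf^\dagger$ is a process for some $c>0$. Hence

$$d_B\,f\,d_A^\dagger\ \ge\ c\operatorname{Tr}(f^\dagger f)\ >\ 0. \tag{1}$$

Write $\mu_A$ for the causal state proportional to $d_A^\dagger$, so that $\mu_{A\otimes B}=\mu_A\otimes\mu_B$.

**Example 1.** The classical theory $\mathbf{Mat}[\mathbb R_+]$ and the quantum theory $\mathbf{CPM}$ of [7], without their zero-dimensional objects, satisfy the axioms. In $\mathbf{CPM}$ the dagger is the Hilbert–Schmidt adjoint and $\operatorname{Tr}$ is the trace of a superoperator. Axiom (T2) holds because the Choi matrix of $d^\dagger d$ is the identity. The same reasoning covers the next two examples.

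**Example 2.** *Real quantum theory* has real Hilbert spaces as systems. Its processes are the completely positive maps with real Kraus operators.

**Example 3.** Let $\Gamma$ be an abelian group of *charges*. The systems of $\mathbf{CPM}_\Gamma$ are the non-zero finite-dimensional $\Gamma$-graded Hilbert spaces. Charges add under $\otimes$ and change sign under duals. If $|a\rangle$ and $|b\rangle$ have charges $q$ and $q'$, then $|a\rangle\langle b|$ has *degree* $q-q'$. The processes are the completely positive maps that preserve degree. In particular, states have degree zero. For $\Gamma=\mathbb Z$ this is quantum theory without a phase reference [3], and the degrees are the modes of asymmetry of [15].

The *generalized matrix elements* of a process are the numbers obtained by attaching a separate state to each input and a separate effect to each output. A theory is *locally tomographic* if these always determine the process.

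Choose an orthonormal basis $(v_i)$ of $\mathcal L(I,A)$ for the inner product $v^\dagger w$, and put

$$\Pi_A=\sum_i v_iv_i^\dagger .$$

This is a self-adjoint idempotent that fixes all vectors and covectors. The first assertion below is standard; compare [10].

**Proposition 1.** *A theory is locally tomographic if and only if $\Pi_A=1_A$ for all $A$. If it is not, there are a system $A$ and a non-zero self-adjoint idempotent $\nu\in\mathcal L(A,A)$ such that*

1. *$\nu$ annihilates all vectors and covectors;*
2. *$\nu h\nu\in\mathbb R\nu$ for every self-adjoint $h\in\mathcal L(A,A)$.*

*Proof.* If every $\Pi_A$ is the identity, inserting these maps on all inputs and outputs expresses a process through its generalized matrix elements. If $\Pi_A\ne1_A$, then for small $\varepsilon>0$ the maps $\mu d\pm\varepsilon(1_A-\Pi_A)$ are different processes with the same generalized matrix elements.

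In the second case, $1_A-\Pi_A$ is a non-zero self-adjoint idempotent satisfying (1). Among all such idempotents, choose $\nu$ to minimize the dimension of the algebra $E=\nu\mathcal L(A,A)\nu$.

Let $k=\nu h\nu$ with $h$ self-adjoint. Left multiplication by $k$ on $E$ is symmetric for the inner product $\operatorname{Tr}(f^\dagger g)$. Its spectral projections are left multiplications by real polynomials in $k$. These polynomials are non-zero self-adjoint idempotents of $E$, so they too annihilate vectors and covectors. By minimality there is only one spectral projection, and thus $k\in\mathbb R\nu$. ∎

In real quantum theory, $1-\Pi$ projects onto the antisymmetric matrices. In $\mathbf{CPM}_\Gamma$ it projects onto the non-zero degrees. Neither theory is locally tomographic, provided $\Gamma\ne0$.

## 3 Interventional causal models

**Definition 2.** A *diagram* is a finite directed acyclic multigraph. Its vertices are *boxes*, its edges are *wires*, and each wire is either a *locus* or *latent*. A *model* assigns a system to every wire and a causal process to every box. A *filling* $f$ places a map $f_V\in\mathcal L(V,V)$ at each locus $V$. The resulting number $\Phi(f)$ is linear in each $f_V$.

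As in the diagrams studied in [7], different boxes are different generators. No restriction is placed on the systems. A box without outputs is necessarily a discarding map.

**Definition 3.** A class of *observation outcomes* consists, for each system $A$, of a set of non-zero self-adjoint processes $A\to A$. It must contain $1_A$. It must also contain $\rho_e e$ for all $e$ in some set $E_A$ of non-zero effects spanning $\mathcal L(A,I)$, where $\rho_e$ is the causal state proportional to $e^\dagger$.

Every theory is assumed to come with such a class. In the quantum examples we take all maps $\rho\mapsto P\rho P$ with $P$ a non-zero projector of any rank. The projector is real in Example 2 and of degree zero in Example 3. The classical observations of [7] also qualify.

The *observational data* of a model are the values of $\Phi$ on fillings by observation outcomes. The model is *positive* if all these values are non-zero. Friend and Kissinger define positivity through states and effects in order to secure this property. Our counterexamples are positive in both senses.

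**Definition 4.** A *query* marks some loci as *soft*, *split* or *surgical*. All other wires are *unqueried*. Its *answer* is the restriction of $\Phi$ to the fillings that have

- an arbitrary process at each soft locus;
- an effect followed by a state, $\rho e$, at each split locus;
- discarding followed by a causal state, $\rho d$, at each surgical locus;
- the identity at each unqueried locus.

The query is *identifiable* if any two positive models with the same systems at the loci and the same observational data have the same answer.

The interventional channel of [7] sends an intervention at $X$ to the resulting state at $Y$. It corresponds to the query with $X$ soft and $Y$ split. Making $X$ surgical gives the usual effect of setting $X$. We never ask about interventions entangled across different loci.

Our criteria use a graph attached to the query. Call a box *relevant* if some directed path starting there consists of zero or more unqueried wires followed by a soft or split locus. By definition:

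$$\text{each output of an irrelevant box is surgical, or is unqueried and enters an irrelevant box.}\tag{2}$$

By causality, irrelevant boxes can therefore be replaced by discarding maps when computing the answer.

**Definition 5.** The *query graph* $G$ has the relevant boxes as vertices. Its edges are the wires between them, except the split and surgical loci. Connectivity ignores directions.

- The *c-components* are the connected components left after deleting all loci from $G$.
- The *loop components* are those left after deleting only the loci that are bridges of $G$, that is, that lie on no cycle.

A wire is *inside* a set of boxes if both its ends belong to the set.

**Definition 6.** The *hull* $\overline T$ of a set $T$ of boxes is the largest set $F\supseteq T$ in the whole diagram such that every box of $F$ has, inside $F$, both a directed path to $T$ and an undirected path of latent wires to $T$. Paths may have length zero. The set $T$ is *safe* if no queried locus is inside $\overline T$.

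This is a version of the classical hedge hull [1]. The hull exists because the condition on $F$ is preserved by unions, and it is monotone in $T$.

Suppose that $T$ is a union of c-components and $\overline T\ne T$. Following a latent path towards $T$, we find that

$$\overline T\text{ contains an irrelevant box joined to }T\text{ by a latent wire.}\tag{3}$$

By (2), every directed path from that box to $T$ crosses a surgical locus. In particular, a safe union of c-components equals its hull.

The following example shows why cycles matter.

**Example 4.** In real quantum theory, let a box $u$ feed three loci $X,V_1,V_2$. All three enter a box $y$, whose output is the locus $Y$. All systems have dimension two, and no wire is latent. Let $W=\sigma_y\otimes\sigma_y$, a real symmetric matrix on $V_1\otimes V_2$. For $0<\varepsilon<1$, put

$$u=\tfrac18\,(1+\varepsilon\,M\otimes W),\qquad y(\rho)=\tfrac12\Big(\operatorname{tr}(\rho)\,1+\varepsilon\operatorname{tr}\big[(N\otimes W)\rho\big]\,\sigma_z\Big).$$

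The first model has $(M,N)=(1,\sigma_z)$, and the second has $(M,N)=(\sigma_z,1)$. Both are positive, since their boxes have full-rank Choi matrices.

Real processes preserve symmetric matrices and antisymmetric matrices separately. Hence the terms of $\Phi$ linear in $\varepsilon$ vanish for every filling. With a projector $P$ at $X$, the quadratic term depends on the model only through $\operatorname{tr}(NPMP)$, which is $\operatorname{tr}(P\sigma_z)$ in both. The observational data agree.

Now set $X$ to $|x\rangle$ and leave $V_1,V_2$ alone. The expectation of $\sigma_z$ at $Y$ is $(-1)^x\varepsilon^2$ in the first model and $0$ in the second.

## 4 Identifiable scenarios

The classical recursion does not itself need local tomography. Let $F$ be a set of boxes that no latent wire enters. Take the subdiagram on $F$, and discard the latent wires leaving it. Put observation outcomes at the loci inside $F$, effects $e\in E_V$ on the loci leaving $F$, and states $\rho_e$ on the loci entering $F$. Let $\Phi_F$ denote the resulting family of numbers.

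Call $F$ *accessible* if no latent wire enters it and, for positive models, these numbers are positive and determined by the observational data.

**Proposition 2.** *In every theory, every hull is accessible.*

*Proof.* The set of all boxes is accessible. Suppose $F$ is accessible. We may also use $d$ on loci leaving $F$. The resulting numbers are determined by linearity, and they are positive because $d-ce$ is an effect for small $c>0$. There are two ways to shrink $F$.

First, suppose that $K\subseteq F$ receives no wire from $F\setminus K$. Use outcomes $\rho_e e$ on loci from $K$ to $F\setminus K$, identities inside $F\setminus K$, and $d$ on loci leaving $F$ from $F\setminus K$. Causality removes $F\setminus K$ and leaves $\Phi_K$. Thus $K$ is accessible.

Second, suppose that $F=K\sqcup K'$ with no latent wire between the parts. Fix an entry of $\Phi_F$ that uses outcomes $\rho_e e$ on all loci between $K$ and $K'$. List the loci with source in $F$ as $V_1,\dots,V_n$, so that no directed path leads from a later one to an earlier one.

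Let $r_i$ be obtained by changing the choices at $V_{i+1},\dots,V_n$ to identities, or to $d$ for loci leaving $F$. Each $r_i$ is positive and determined by the data. By causality, $r_i$ is unchanged when those identities are replaced by $\mu d$. The diagram then separates, and $r_i=q_iq_i'$ with one factor from $K$ and one from $K'$. Also $q_0=q_0'=1$.

If $V_i$ has its source in $K'$, then $q_i=q_{i-1}$. Indeed, the two diagrams differ at most in a causal state entering $K$ at $V_i$, and everything downstream of that state is causal. Likewise, $q_i'=q_{i-1}'$ if $V_i$ has its source in $K$. Therefore

$$q_n=\prod_{i:\ V_i\text{ has its source in }K}\frac{r_i}{r_{i-1}}.$$

Every entry of $\Phi_K$ is such a $q_n$, so $K$ is accessible.

Given $T$, start from all boxes. Alternately retain those with a directed path to $T$, and those with a latent path to $T$, inside the current set. These are the two operations just described. They never delete a box of $\overline T$, and they stop at $\overline T$. ∎

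Local tomography becomes important when the pieces are put back together.

**Proposition 3.** *In every theory, a query is identifiable if all its loop components are safe. In a locally tomographic theory, it suffices that all its c-components are safe.*

*Proof.* Consider the components named in the hypothesis. Each equals its hull and has no queried locus inside it. By Proposition 2 and linearity, we know the generalized matrix elements of each component, with identities at its internal loci and its outgoing latent wires discarded.

Take a filling allowed by the query and remove the irrelevant boxes. Split and surgical loci supply separate effects and states. The only remaining connections between different components are loci that are edges of $G$.

At each such locus, we may replace the map $f$ by $\Pi f\Pi$. In a locally tomographic theory this changes nothing. Between loop components the locus is a bridge, so the whole diagram has the form $e f v$ for a covector $e$ and a vector $v$. Again nothing changes, since $efv=e\Pi f\Pi v$.

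Each $\Pi f\Pi$ is a known linear combination of maps $\rho e$. The answer is therefore a known polynomial in the generalized matrix elements of the components. ∎

## 5 Front-door scenarios and other regular queries

We first describe a way to build positive models. Each wire carries a tensor product of systems called *strands*, or the system $I$ if it has none. For each box $b$ in a set $U$, choose $\hat b$ in $\mathcal L$, of the appropriate type, with $d\hat b=0$. Interpret $b$ as

$$\mu d+\varepsilon\hat b\quad(b\in U),\qquad\qquad \mu d\quad(b\notin U).$$

For small $\varepsilon>0$, every box is causal and, by (T2), is the sum of $\frac12\mu d$ and a process. The model is then positive by inequality (1).

Expanding gives one term of $\Phi(f)$ for each subset of $U$. The boxes in that subset are *active* and contribute $\varepsilon\hat b$. The others contribute $\mu d$, which factorizes over strands.

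By (T3), there are a system $B$ and a multiple $\alpha$ of the difference of two causal states such that

$$\alpha^\dagger\alpha=1,\qquad d\alpha=0,\qquad \alpha^\dagger\mu=0 .$$

A *link* is a strand of type $B$. Its source has the tensor factor $\alpha$ in $\hat b$. Its target, if in $U$, has the factor $\alpha^\dagger$. On a wire carrying the identity, a link contributes $0$ if exactly one end is active, and $1$ otherwise.

Links let us report the activity of a set $T$ of relevant boxes to the query. For each relevant box $b$, fix an output $w(b)$ that is soft or split, or else is unqueried and enters a relevant box. Let $U$ be the smallest set containing $T$ and closed under following the unqueried wires $w(b)$. Put a *reporting link* on $w(b)$ for every $b\in U$. This ensures $d\hat b=0$.

The *test map* on a reporting link at a queried locus is $\alpha\alpha^\dagger$ if the target is in $U$, and $\mu\alpha^\dagger$ otherwise. Minimality of $U$ gives the following fact.

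> **(R)** Use the test maps, and identities at unqueried loci. In a term where all of $T$ is active, the reporting links contribute $1$ if all of $U$ is active, and $0$ otherwise.

**Proposition 4.** *Let $X$ be a queried locus. Suppose that $X$ is inside a c-component, or that the theory is not locally tomographic and $X$ is inside a loop component. Then the query is not identifiable.*

*If $X$ is split or surgical, this remains true when the data include all fillings with an observation outcome at $X$ and arbitrary processes at the other loci.*

*Proof.* Let $s$ and $t$ be the source and target of $X$.

*Tying $s$ to $t$.* If they lie in one c-component, choose a path $\gamma$ of latent edges of $G$ between them. Put a link on each of its wires.

Otherwise, choose a closed walk $\gamma$ in $G$ through $s$ and $t$ that uses each locus at most once. If $X$ is soft, it is not a bridge, and we take a cycle traversing $X$ forwards. If $X$ is split or surgical, double every latent edge. The loop component is now connected and bridgeless, so Menger's theorem gives two edge-disjoint paths from $s$ to $t$. Together they form $\gamma$.

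In this second case, take $A$ and $\nu$ from Proposition 1. Each traversal of a wire adds a strand, of type $A$ for a forward traversal and $A^*$ for a backward one. Each passage through a box $b$ adds a tensor factor $\nu$ to $\hat b$. Its legs are bent with cups and caps to meet the two strands of that passage.

Let $T$ be the set of boxes on $\gamma$, and add reporting links for $T$. Finally, give $X$ one extra strand of type $B$. The two models differ only in the factors attached to this strand:

| | factor of $\hat s$ | factor of $\hat t$ |
|---|---|---|
| first model | $d^\dagger$ | $\alpha^\dagger$ |
| second model | $\alpha$ | $d$ |

*In every non-zero term, $T$ is wholly active or wholly inactive.* Otherwise some strand of $\gamma$ joins an active box to an inactive one. In the first case it is a link on a latent wire, and contributes zero.

In the second case, the inactive box supplies a state or effect on that strand. If the strand lies on a locus, all other strands of the locus begin in vectors and end in covectors. The filling therefore acts as a map on this strand alone. Consequently a vector or covector meets $\nu$, and the term vanishes. This argument holds for every filling.

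*The observational data agree.* Only terms with $T$ active can differ. Let $\xi=d^\dagger$ and $\eta=\alpha$, each tensored with $\alpha$ if $X$ carries a reporting link. Let $p$ be the outcome at $X$.

If $\gamma$ does not traverse $X$, this locus contributes $\eta^\dagger p\xi$ in the first model and $\xi^\dagger p\eta$ in the second. These real numbers are equal because $p=p^\dagger$. Nothing else differs, whatever fills the other loci. This covers the additional data in the last sentence of the proposition.

If $\gamma$ traverses $X$, consider an outcome $p'$ at another locus of $\gamma$. It acts on the strand of $\gamma$ as $p'$ or as $(1\otimes\alpha^\dagger)p'(1\otimes\alpha)$. This map is self-adjoint, and so is its transpose. Between two copies of $\nu$ it becomes a real multiple of $\nu$, with the same multiple in both models. Up to these common factors, the loop has the value

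$$\operatorname{Tr}(\nu g)\quad\text{or}\quad\operatorname{Tr}(\nu g^\dagger),\qquad\text{where }g=(1\otimes\eta^\dagger)\,p\,(1\otimes\xi).$$

The two values agree, since $\nu$ is self-adjoint and $\operatorname{Tr}$ is cyclic and invariant under the dagger.

*The answers differ.* Use the test maps on queried reporting links, the map $\alpha d$ on the extra strand of $X$, and identities on all other strands. Split and surgical loci carry no strand of $\gamma$, and surgical loci carry no reporting link. At each locus, this filling is therefore a linear combination of maps allowed by the query. Its value is determined by the answer.

In the second model, $t$ always discards the extra strand, so the value is zero. In the first, a non-zero term must have $t$ active. Then all of $T$ is active, and by (R) so is all of $U$. The value is $\varepsilon^{|U|}\,d_Bd_B^\dagger$ in the first case, and that number times $\operatorname{Tr}\nu$ in the second. It is non-zero, since $\operatorname{Tr}\nu=\operatorname{Tr}(\nu^\dagger\nu)>0$. ∎

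Call a query *regular* if no irrelevant box has both a latent wire joining it to a relevant box and a directed path to a relevant box. Every query on a diagram without latent wires is regular. By (2), so is every query whose surgical loci all leave relevant boxes. In particular, all queries without surgical loci are regular.

**Proposition 5.** *In a locally tomographic theory, a regular query is identifiable if and only if no queried locus is inside a c-component. In every other theory, a regular query is identifiable if and only if no queried locus is inside a loop component.*

*Proof.* By (3) and regularity, every component of either kind equals its hull. Apply Propositions 3 and 4. ∎

The front-door diagram of [7, Proposition 2] is

$$u\xrightarrow{\ X\ }z\xrightarrow{\ Z\ }y\xrightarrow{\ Y\ }\bullet\,,\qquad\text{with a latent wire }u\to y .$$

The diagram of [7, Proposition 3] adds a second locus from $u$ to $z$. We call it the *extended* diagram.

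**Proposition 6.** *In every theory, the effect on $Y$ of a surgical intervention at $X$ is identifiable in the front-door diagram. Moreover, the following properties of a theory are equivalent.*

1. *It is locally tomographic.*
2. *The interventional channel from $X$ to $Y$ is identifiable in the front-door diagram.*
3. *That channel is identifiable in the extended diagram.*
4. *The surgical effect of $X$ on $Y$ is identifiable in the extended diagram.*
5. *Every query on every diagram without latent wires is identifiable.*

*Proof.* In both diagrams the relevant boxes are $u,z,y$, the queries are regular, and the c-components are $\{u,y\}$ and $\{z\}$. For surgical $X$ in the front-door diagram, $Z$ is a bridge, so these are also the loop components. In (2), (3) and (4), the three boxes lie on a cycle of $G$ and form one loop component. Proposition 5 gives the first assertion and the equivalence of (1)–(4).

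Without latent wires all c-components are single boxes, so (1) implies (5). In the diagram of Example 4, the surgical locus $X$ is inside a loop component, so (5) implies (1). ∎

Real quantum theory admits tomography by measurements on pairs of systems [11]. Joint measurements of simultaneously available loci nevertheless cannot repair identification in general. Consider

$$b_0\xrightarrow{\ X\ }b_1\xrightarrow{\ V_1\ }b_2\xrightarrow{\ V_2\ }b_3\xrightarrow{\ Y\ }\bullet\,,\qquad\text{with latent wires }b_0\to b_2,\quad b_1\to b_3 .$$

No two loci exist at the same time. By Proposition 5, the surgical effect of $X$ on $Y$ is identifiable exactly in the locally tomographic theories.

## 6 The general case under a superselection rule

We now drop regularity and work in $\mathbf{CPM}_\Gamma$, with projective measurements as observations.

A *$\Gamma$-flow* on $G$ assigns an element $\varphi(w)\in\Gamma$ to each edge, so that the incoming and outgoing sums agree at every vertex. Its *support* is the set of edges where it is non-zero. A flow vanishes on every bridge.

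**Definition 7.** Given a $\Gamma$-flow, delete from $G$ the loci outside its support. The vertex sets of the remaining connected components are the *clusters* of the flow. A *$\Gamma$-cluster* is a cluster of some $\Gamma$-flow.

Every $\Gamma$-cluster is a union of c-components and lies within a loop component.

**Proposition 7.** *Let $\Gamma$ be a non-zero abelian group. A query is identifiable in $\mathbf{CPM}_\Gamma$ if and only if every $\Gamma$-cluster is safe.*

*Proof. Sufficiency.* Take a filling allowed by the query and remove the irrelevant boxes. Every map $f$ preserves degree, so

$$f=\Pi f\Pi+(1-\Pi)f(1-\Pi).$$

Expand in this way at every locus of $G$. We obtain one term for each set $C$ of loci at which the second summand is chosen.

Decompose every edge further by degree. Boxes conserve total degree, and the attached states and effects have degree zero. The term for $C$ therefore vanishes in every model unless $C$ is exactly the set of loci in the support of some flow.

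Suppose it is. The clusters of that flow are safe, so they equal their hulls and are accessible. Every locus inside a cluster is unqueried, and in this term it is filled by $\Pi$ or $1-\Pi$. Both maps are linear combinations of observation outcomes, because $\Pi(\rho)=\sum_qP_q\rho P_q$, where the $P_q$ project onto the charge sectors. The edges between clusters carry maps $\Pi f\Pi$, which are linear combinations of maps $\rho e$. The term is thus determined by the numbers $\Phi_T$ of the clusters, and hence by the data.

*Necessity.* Let $T$ be an unsafe cluster of a flow $\varphi$. If a queried locus is inside $T$, Proposition 4 applies. Assume none is, so that $F=\overline T$ is strictly larger than $T$. We build two models by the method of Section 5, using two layers of strands.

*First layer.* Take $B$ to be a qubit with both levels of charge zero, and $\alpha=\sigma_z/\sqrt2$. Add reporting links for $T$, with the associated set $U$. Also put a link on every latent wire inside $T$.

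On each edge $w$ inside $T$ with $\varphi(w)\ne0$, put a qubit with charges $0$ and $\varphi(w)$. Write $\sigma^+=|1\rangle\langle0|$ and $\sigma^-=|0\rangle\langle1|$. On these strands, give $\hat b$, for each $b\in T$, the factor

$$\rho\ \longmapsto\ \sum_{\pm}\operatorname{tr}\big[(\sigma^\mp\otimes\cdots\otimes\sigma^\mp)\rho\big]\ \sigma^\pm\otimes\cdots\otimes\sigma^\pm .$$

Empty tensor products equal $1$. This map preserves Hermiticity, and it preserves degree because $\varphi$ is a flow.

If such a wire has exactly one active end, one end supplies a non-zero degree and the other supplies degree zero. The term then vanishes for every filling. Together with the latent links, this shows that $T$ is wholly active or wholly inactive in every non-zero term.

When $T$ is active and these wires carry identities, the signs must agree along the support of $\varphi$. Each consistent choice contributes $1$. These strands then contribute a number $c>0$.

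*Second layer.* Beside every box $b\in F\setminus T$, place an additional box, its *shadow*. Second-layer strands attach to shadows and to boxes of $T$. The original box is finally interpreted as the tensor product of its first-layer process and its shadow, which preserves causality and positivity.

Put a link on every latent wire inside $F$ that is not inside $T$. For each $b\in F\setminus T$, choose an output $w'(b)$ ending in $F$, and put a link on it too. For this last link, use a qubit whose two levels have *different* charges, again with $\alpha=\sigma_z/\sqrt2$. This is possible because $\Gamma\ne0$.

In the first model, $U$ and all shadows are perturbed as these links prescribe. The latent links force the shadows to be active exactly when $T$ is.

In the second model, the shadows are not perturbed. For $b\in T$, the second-layer factors $\alpha$ and $\alpha^\dagger$ of $\hat b$ are replaced by $\mu$ and $d$. One of these $\hat b$ is also multiplied by $\varepsilon^{|F\setminus T|}$.

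*Comparison.* Terms with $T$ inactive are identical in the two models. Terms with $T$ active correspond to one another and have the same powers of $\varepsilon$. They differ only in that second-layer strands run from $\alpha$ to $\alpha^\dagger$ in the first model, and from $\mu$ to $d$ in the second. On latent wires both choices give $1$.

A locus $w'(b)$ has its source outside $T$. It therefore carries only its second-layer qubit and possibly a reporting link of charge zero. A degree-zero projector there has the form $\sum_{x=0,1}|x\rangle\langle x|\otimes P_x$. The associated outcome $p$ satisfies

$$(\alpha^\dagger\otimes1)\,p\,(\alpha\otimes1)\;=\;\tfrac12\sum_xP_x(\,\cdot\,)P_x\;=\;(d\otimes1)\,p\,(\mu\otimes1).$$

The observational data therefore agree.

At queried loci, now use the test maps on reporting links and $\mu d$ on second-layer strands. Use identities at all other loci. The value of this filling is determined by the answer. By (3), $F$ contains an irrelevant box. Following the wires $w'$ from it leads to $T$, by acyclicity, and crosses a surgical locus, by (2). There $d\alpha=0$ kills every term of the first model with $T$ active. In the second model, (R) shows that such terms sum to $c\,\varepsilon^{|U|+|F\setminus T|}\ne0$. The answers differ. ∎

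The flows in this criterion cannot be avoided, even for a single intervention.

**Proposition 8.** *From a connected loopless multigraph $H$ with at least two vertices, one can construct in polynomial time a diagram and a query, with one surgical locus $X$ and one split locus $Y$, such that:*

1. *the query is identifiable in every locally tomographic theory;*
2. *for $\Gamma\ne0$, it is unidentifiable in $\mathbf{CPM}_\Gamma$ if and only if $H$ has a $\Gamma$-flow whose support is connected and spans all vertices.*

*Proof.* Order the vertices $v_1,\dots,v_{m+1}$ so that each, except the last, has a later neighbour. Make each vertex a box. Make each edge a locus, directed towards the later vertex. Let $Y$ lead from $v_{m+1}$ to a discarding box.

Add boxes $c_1,\dots,c_m$, and boxes $a_i,u_i$ for $i<m$. Add the following wires:

- latent wires $v_i\to a_i\leftarrow u_i\to c_i$ for $i<m$, and $v_m\to c_m$;
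- loci $a_i\to c_{i+1}$ and $c_{i+1}\to c_i$ for $i<m$;
- the locus $X:c_1\to v_{m+1}$.

The diagram is acyclic. Its relevant boxes are the $v_i$, and its query graph is $H$.

Let $T$ be a set of vertices of $H$. If $T$ contains them all, its hull contains every box except the discarding box, so $T$ is unsafe.

Conversely, suppose $T$ is unsafe. The discarding box is not in $\overline T$, so $X$ is inside $\overline T$. Since $v_{m+1}$ touches no latent wire, it lies in $T$. Suppose $c_i\in\overline T$ with $i<m$. Its latent path to $T$ forces $a_i\in\overline T$ and $v_i\in T$. The directed path from $a_i$ then forces $c_{i+1}\in\overline T$. Starting from $c_1$, we reach $c_m\in\overline T$, which forces $v_m\in T$.

Thus the full vertex set is the only unsafe set of vertices. The c-components are singletons, so Proposition 3 gives the first claim. Proposition 7 gives the second. ∎

If every edge of a connected graph is first subdivided, the condition in Proposition 8 says exactly that the original graph has a nowhere-zero $\Gamma$-flow.

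We use two theorems about such flows. A *nowhere-zero $k$-flow* is an integer flow whose values satisfy $0<|\varphi|<k$. Tutte [21] showed that, for an abelian group $\Gamma$ of order $k$, a graph has a nowhere-zero $\Gamma$-flow exactly when it has a nowhere-zero $k$-flow. Seymour [17] showed that every bridgeless graph has a nowhere-zero 6-flow. Tutte's 5-flow conjecture is the same statement with 5 in place of 6.

**Proposition 9.** *Fix an abelian group $\Gamma$.*

1. *If $\Gamma$ is infinite or has order at least 6, a query is identifiable in $\mathbf{CPM}_\Gamma$ if and only if all its loop components are safe. This can be tested in polynomial time. It is also the exact condition for the query to be identifiable in every theory.*
2. *If $\Gamma$ has order 2, 3 or 4, identifiability in $\mathbf{CPM}_\Gamma$ is coNP-complete, even with one surgical and one split locus.*
3. *The theories $\mathbf{CPM}_{\mathbb Z_5}$ and $\mathbf{CPM}_{\mathbb Z}$ have the same identifiable queries if and only if the 5-flow conjecture is true.*

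*Proof.* (1) The group contains either $\mathbb Z$ or a finite subgroup of order at least 6. By the two theorems, $G$ has a flow that is non-zero on every edge except the bridges. Its clusters are the loop components. Every other cluster lies within one of these, and hulls are monotone, so Proposition 7 gives the criterion. Hulls are computed in polynomial time as in Proposition 2. By Proposition 3, the criterion is sufficient in every theory.

(2) A flow with an unsafe cluster certifies non-identifiability. For hardness, apply Proposition 8 to the following NP-complete problems on connected graphs.

- For order 2, the connected spanning supports in a cubic graph are exactly its Hamiltonian cycles [9].
- For order 3, a plane graph is 3-colourable [8] exactly when its dual has a nowhere-zero 3-flow [21].
- For order 4, a cubic graph is 3-edge-colourable [12] exactly when it has a nowhere-zero $\mathbb Z_2\times\mathbb Z_2$-flow.

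In the last two cases we subdivide the edges first.

(3) If the conjecture is true, the proof of (1) applies to $\mathbb Z_5$. If it is false, subdivide a connected counterexample and apply Proposition 8. The resulting query is identifiable for $\mathbb Z_5$ but, by Seymour's theorem, not for $\mathbb Z$. ∎

For instance, the Petersen graph has a nowhere-zero 5-flow and no nowhere-zero 4-flow. Its subdivision gives a causal effect that is identifiable exactly when the group of charges has at most four elements.

## 7 Conclusion

Within the theories considered here, local tomography cannot be replaced by any weaker assumption in the results of Friend and Kissinger. The factorization of a model survives without it, as does the surgical front-door formula. What is lost is the ability to recombine factors around a cycle. Loop components describe this loss exactly for regular queries, and charge flows describe it for all queries under an abelian superselection rule.

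Our counterexamples concern identifiability over all positive models, as in [7]. They do not show that a typical model is ambiguous, and they assume that observers at different loci share no auxiliary system. For irregular queries in real quantum theory, Propositions 3 and 4 leave a gap. The last construction in the proof of Proposition 7 uses a bit that no projective measurement can disturb, and real quantum theory has no such bit. Finding the exact criterion there, and for non-abelian symmetries, remains open.
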